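\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Sequential Multiple Hypothesis Testing with a Limited Number of Control Values}

\vspace*{10mm}
{\small
Suppose that $k$ distinguishable simple hypotheses are tested sequentially, that each response is governed by a control taken from an arbitrary space, and that the responses are independent given the controls. The average sample number under the first hypothesis is minimized under constraints on the error probabilities. We ask how much this minimum can grow, in the worst model, if only $m\ge k-1$ different control values, chosen in the best way, may be used.

If the levels of the errors involving the first hypothesis add up to at most $1/4$, the factor of growth is of exact order $\Lambda=\ln(e+k/\ln(2m))$. It is asymptotic to $\Lambda$ when that sum tends to $0$ and $\Lambda\to\infty$. Thus, a number of controls exponential in $k$ is necessary and sufficient for a bounded loss. For sufficiently small levels, $C(\gamma)^k$ controls give the factor $2+\gamma$. The constant $2$ cannot be lowered, uniformly in $k$ and in the levels, by any number of controls depending only on $k$. The upper bounds require no moment or compactness conditions.

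\smallskip
\noindent{\sl Keywords:} sequential analysis, multiple hypotheses, control variable, average sample number, support of a design, controlled random walk, lower bound

\smallskip
\noindent{\sl AMS Subject Classification:} 62L10, 62L05, 62L15, 60G40, 93E20
}

\section{INTRODUCTION. PROBLEM SET-UP.}\label{s1}

Let us consider an experiment in which the statistician chooses a control $X_n$, observes a response $Y_n$, and then either goes on to stage $n+1$ or accepts one of the simple hypotheses $H_1,\dots,H_k$. Novikov \cite{Novikov} characterized the procedures that minimize the average sample number under $H_1$, in a Lagrangian form of the problem with restricted error probabilities. At every stage, the optimal control is found by a minimization over the whole control space, and it depends on the current vector of likelihood ratios. In this article, we determine how far this solution can be simplified by keeping only a limited number of control values.

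The asymptotic theory suggests that very few values should do. In Chernoff's approach \cite{Chernoff} (see also \cite{Bessler,NAV,NJ}), the model is fixed and the error probabilities tend to zero. The best control under $H_1$ is then an optimal strategy in a game against $k-1$ alternatives, so it can be concentrated on $k-1$ points. We will see that the answer is very different if the guarantee has to hold for all models at given error levels.

The closest non-asymptotic result that we know is due to Goemans and Vondr\'ak \cite{GV}. For stochastic covering of $d$ requirements by items that may be used repeatedly, they showed that non-adaptive strategies lose a factor $\Theta(\log d)$ in the worst case. Strategies with few rounds of adaptivity were studied in \cite{AAK}. Our Section \ref{s42} carries the linear programming approach to stochastic covering over to likelihood ratios, and the examples of Section \ref{s6} are in the spirit of those works. Our restriction is of another kind: the policy may be fully adaptive, and only the set of its values is limited.

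Let us pass to the definitions. A \emph{model} consists of a measurable space $\mathcal X$ of controls and of jointly measurable densities $f_i(y|x)$, $i=1,\dots,k$, with respect to a $\sigma$-finite measure $\mu$. Under $H_i$, given the past and $X_n=x$, the response $Y_n$ has density $f_i(\cdot|x)$. We write $P_i$ and $E_i$ for the probability and the expectation under $H_i$. A set of controls is \emph{separating} if any two hypotheses give different distributions of the response for some control in it. We always suppose that $\mathcal X$ is separating.

A \emph{procedure} consists of a control policy, a stopping time $\tau\ge1$ and a terminal decision. As in the class $\mathscr F$ of \cite{Novikov}, $\tau$ must be finite almost surely under every hypothesis. All three components may depend on an auxiliary random variable whose distribution is the same under all hypotheses. If none does, the procedure is \emph{nonrandomized}. The two problems of \cite{Novikov} are as follows.

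\begin{description}
\item[Problem I.] Minimize $E_1\tau$ subject to $P_i(\text{accept }H_j)\le\alpha_{ij}$ for all $i\ne j$.
\item[Problem II.] Minimize $E_1\tau$ subject to $P_i(\text{do not accept }H_i)\le\beta_i$ for all $i$.
\end{description}

All the levels belong to $(0,1)$, and $\underline\alpha$ denotes the smallest of them. We treat both problems at once. In Problem I, let $a_1=\sum_{j\ne1}\alpha_{1j}$ and $a_j=\alpha_{j1}$ for $j\ge2$. In Problem II, let $a_i=\beta_i$. In both cases, let
$$a=a_1+\dots+a_k .$$

Let $N^*$ be the infimum of $E_1\tau$ under the constraints. Let $N_m^*$ be the same infimum over the procedures whose controls all belong to a set of at most $m$ points. This set may depend on the model and on the levels. For given levels, we study
$$\Gamma(k,m)=\sup_{\text{models}}\frac{N_m^*}{N^*},\qquad\text{in terms of}\qquad
\Lambda=\ln\Bigl(e+\frac{k}{\ln(2m)}\Bigr).$$
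If $a<1$ and $m<k-1$, then $\Gamma(k,m)=\infty$, because each alternative may need its own control to be distinguished from $H_1$ at all. Our results are the following.

\begin{itemize}
\item If $m\ge k-1$ and $a\le1/4$, then $\Gamma(k,m)$ lies between two absolute positive multiples of $\Lambda$. Moreover, $\Gamma(k,m)/\Lambda\to1$ as $\Lambda\to\infty$ and $a\to0$.
\item For any $\gamma>0$, if $\sum_i\sqrt{a_i}\le\eta(\gamma)$ and $m\ge C(\gamma)^k$, then $\Gamma(k,m)\le2+\gamma$.
\item If $k>T(T-1)$ for an integer $T\ge2$, and all levels equal $\alpha$, then $\liminf_{\alpha\to0}\Gamma(k,m)\ge2-1/T$ for every fixed $m$.
\end{itemize}

For example, $\exp(\sqrt k)$ controls remove only half of the loss $\ln k$ incurred with $k-1$ controls, as $k\to\infty$ and $a\to0$.

In Section \ref{s2}, both problems are reduced to a one-sided problem. In Section \ref{s3}, we prove our main tool, a bound on the number of actions needed to control a random walk. In Section \ref{s4}, we construct policies with few controls from the likelihood ratios. Section \ref{s5} contains the upper bounds for Problems I and II, and Section \ref{s6} the examples giving the lower bounds.

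\section{REDUCTION TO A ONE-SIDED PROBLEM}\label{s2}

In this section, we show that it is enough to consider experiments that stop only in favor of $H_1$.

Let $J\subset\{2,\dots,k\}$. A \emph{confirmation} against $J$ is a control policy together with a stopping time $\sigma$, $1\le\sigma\le\infty$, such that $E_1\sigma<\infty$. We call $E_1\sigma$ its \emph{length}. Positive numbers $b_j$, $j\in J$, are its \emph{levels} if $P_j(\sigma<\infty)\le b_j$. This is a test of power one in the sense of \cite{Robbins}. When confirmations are run one after another on new observations, their lengths add up and their levels multiply.

Let $f_i^n=\prod_{l\le n}f_i(Y_l|X_l)$ and $Z_n^j=f_j^n/f_1^n$. Then $Z^j$ is a non-negative $P_1$-supermartingale with $Z^j_0=1$, and $1/Z^j$ is one under $P_j$. We will use Ville's inequality: a non-negative supermartingale starting at $1$ ever reaches $z$ with probability at most $1/z$. Also, if $P_1(\sigma<\infty)=1$ and the event $A$ is determined at time $\sigma$, then
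\begin{equation}\label{change}
E_1[Z_\sigma^jI_A]\le P_j(A,\ \sigma<\infty).
\end{equation}

\begin{lemma}\label{l1}
Let an experiment stop at a time $\tau\ge1$, finite almost surely under every hypothesis, with the outcome ``pass'' or ``fail''. Suppose that $E_1\tau<\infty$, $P_1(\mathrm{fail})\le q\le1/4$ and $P_j(\mathrm{pass})\le b_j$, $j\in J$. Then there is a confirmation with the same control values, length at most $(1+2q)E_1\tau$ and levels $2b_j$. It is nonrandomized if the experiment is.
\end{lemma}

\begin{proof}
Repeat the experiment independently. Stop after the first run at which there have been at least as many passes as failures. By the formulas for the simple random walk, the mean number of runs under $P_1$ is at most $1+q/(1-2q)\le1+2q$, and Wald's identity gives the length. If $b=P_j(\mathrm{pass})<1/2$, the $P_j$-probability of ever stopping is $b+(1-b)\frac b{1-b}=2b$. For $b\ge1/2$ there is nothing to prove.
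\end{proof}

In particular, if $a_1\le1/4$, any procedure satisfying the constraints with $E_1\tau<\infty$ gives a confirmation against $\{2,\dots,k\}$ with
\begin{equation}\label{start}
\text{length at most }(1+2a_1)E_1\tau\quad\text{and levels }2a_j .
\end{equation}
The next lemma goes in the opposite direction.

\begin{lemma}\label{l2}
Let a nonrandomized confirmation against $\{2,\dots,k\}$ have length $T$ and levels $2a_j/3$, and let its controls belong to a separating set of at most $m$ points. Then $N_m^*\le T$. Nonrandomized procedures with bounded $\tau$ suffice for this bound.
\end{lemma}

\begin{proof}
Cycle through the separating set for $n_1$ stages and decide by maximum likelihood. If $n_1$ is large enough, this test errs with probability at most $\underline\alpha/3$ under every hypothesis.

Now run the confirmation for at most $N$ stages. If it stops, accept $H_1$. Otherwise, apply the above test to new observations. Under $H_j$, $j\ge2$, the first part adds at most $2a_j/3$ to the probability of accepting $H_1$. It causes no other errors, so all the constraints hold. Finally, $E_1\tau\le T+n_1P_1(\sigma>N)\to T$ as $N\to\infty$.
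\end{proof}

\begin{remark}\label{r1}
Suppose that a set of controls divides the $k$ hypotheses into $r$ classes, two hypotheses being in the same class if no control of the set distinguishes them. Then adding at most $k-r$ controls makes the set separating, since each new control can be chosen to split a class.
\end{remark}

\section{CONTROL AND STOPPING WITH FEW ACTIONS}\label{s3}

In this section, we consider a controlled random walk on the torus $G=(\mathbb R/4\mathbb Z)^t$, $t\ge1$. We show that it can be brought close to a target using a number of actions that depends only on $t$ and on the accuracy. It is essential that this number does not depend on the duration of the walk.

Integrals over $G$ are taken with respect to the uniform probability measure. Let $Q$ and $B_r$ be the images in $G$ of the cubes $[-1/12,1/12]^t$ and $[1-r,3+r]^t$, respectively.

\subsection{A Smoothing Kernel}

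\begin{lemma}\label{l3}
For any $\delta\in(0,1)$ there is $D=D(\delta)\ge1$ with the following property. For every $t$ there exist a translation invariant linear space $\mathcal H$ of real trigonometric polynomials on $G$, and $K\in\mathcal H$, such that
$$\dim\mathcal H+1\le D^t,\qquad K\ge0,\qquad\int_GK=1,\qquad\int_{G\setminus Q}K\le\delta^2 .$$
\end{lemma}

\begin{proof}
Fix a real $C^1$ function $g$ on $\mathbb R/4\mathbb Z$, vanishing outside $[-1/12,1/12]$, with $\int g^2=1$. Its Fourier coefficients satisfy $c_0=\sum_{\omega\in\mathbb Z}|\omega||\hat g(\omega)|^2<\infty$. For $\Phi(s)=g(s_1)\cdots g(s_t)$ we have
$$\sum_{\omega\in\mathbb Z^t}\|\omega\|_1|\hat\Phi(\omega)|^2=c_0t .$$
Take a positive integer $\lambda\ge2c_0/\delta^2$, and let $F$ be the sum of the terms of the Fourier series of $\Phi$ with $\|\omega\|_1\le\lambda t$. Then $F$ is real, $\int(\Phi-F)^2\le\delta^2/2$, and $\int F^2\ge1/2$. Since $\Phi=0$ outside $Q$, the function $K=F^2/\int F^2$ has the required properties.

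Let $\mathcal H$ consist of the real polynomials with frequencies $\|\omega\|_1\le2\lambda t$. Then
$$\dim\mathcal H\le2^t\binom{2\lambda t+t}{t}\le\bigl(2e(2\lambda+1)\bigr)^t,$$
and we may take $D=4e(2\lambda+1)$.
\end{proof}

\subsection{Selection of the Actions}

Let $q_u$, $u\in\mathcal U$, be a measurable family of probability distributions on $G$. A \emph{strategy} chooses actions $u_1,u_2,\dots$ and a stopping time, on the basis of the past and possibly of auxiliary information. The walk starts at $S_0=0$. Given everything known before step $n$, the increment $S_n-S_{n-1}$ has distribution $q_{u_n}$.

We will use Carath\'eodory's theorem in the following form (see \cite{Richter}): the mean of an integrable random vector in $\mathbb R^N$ is a convex combination of at most $N+1$ of its values.

\begin{theorem}\label{t1}
Let $0<\delta\le1/16$. Suppose that a strategy with stopping time $\sigma$ satisfies $E\sigma=T<\infty$ and $P(S_\sigma\in B_0)\ge1-\delta^2$. Then there is a nonrandomized strategy, with at most $D(\delta)^t$ different actions and a bounded stopping time $\sigma'$, such that
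$$P(S_{\sigma'}\in B_{1/6})\ge1-2\delta,\qquad E\sigma'\le(1+4\delta)T .$$
\end{theorem}

\begin{proof}
Note that $T>0$, because $0\notin B_0$. For a bounded measurable function $F$, let
$$\Delta_uF(s)=\int F(s+z)\,q_u(dz)-F(s).$$
Let $\nu(\cdot)=\sum_{n\ge1}P\bigl((S_{n-1},u_n)\in\cdot\,,\ n\le\sigma\bigr)$. This measure has total mass $T$, and summing the increments of $F(S_n)$ gives
$$EF(S_\sigma)-F(0)=\int\Delta_uF(s)\,d\nu(s,u).$$
Take $\mathcal H$ and $K$ from Lemma \ref{l3}. Apply Carath\'eodory's theorem to the vector formed by the functions $\Delta_uF(s)$, where $F$ runs through a basis of $\mathcal H$. We get at most $D^t$ pairs $(s^l,u^l)$, and weights $\nu_l\ge0$ with $\sum_l\nu_l=T$, such that
\begin{equation}\label{quad}
EF(S_\sigma)-F(0)=\sum_l\nu_l\,\Delta_{u^l}F(s^l)\qquad\text{for all }F\in\mathcal H .
\end{equation}

Let us solve by backward induction the problem in which only the actions $u^l$ are available, each step costs $c=\delta/T$, and stopping in $B_{1/12}$ earns $1$. Put $W_0=I_{B_{1/12}}$ and
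$$W_{N+1}(s)=\max\Bigl\{W_0(s),\ \max_l\int W_N(s+z)\,q_{u^l}(dz)-c\Bigr\}.$$
These Borel functions take values in $[0,1]$ and increase to a limit $W$. By monotone convergence, $\Delta_{u^l}W\le c$ everywhere, for every $l$. Define
$$\widetilde W(s)=\int_GW(s+v)K(v)\,dv=\int_GW(v)K(v-s)\,dv .$$
The first expression shows that $\Delta_{u^l}\widetilde W\le c$. The second shows that $\widetilde W\in\mathcal H$. Therefore (\ref{quad}) applies to $\widetilde W$ and gives
$$E\widetilde W(S_\sigma)-\widetilde W(0)\le cT=\delta .$$

Since $B_0+Q\subset B_{1/12}$, we have $\widetilde W\ge1-\delta^2$ on $B_0$. Hence $E\widetilde W(S_\sigma)\ge1-2\delta^2$. On the other hand, $\widetilde W(0)\le\sup_QW+\delta^2$. It follows that $\sup_QW\ge1-\delta-3\delta^2$. Thus there are $v\in Q$ and $N$ for which $W_N(v)\ge1-\delta-4\delta^2$.

Use the strategy attaining $W_N(v)$, applied to the position $v+S_n$. It is nonrandomized, $\sigma'\le N$, and
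$$P(v+S_{\sigma'}\in B_{1/12})-cE\sigma'\ge1-\delta-4\delta^2 .$$
Both assertions follow, because $B_{1/12}-v\subset B_{1/6}$ and $4\delta^2\le\delta$.
\end{proof}

\begin{remark}
Testing an occupation measure against finitely many functions is the dual form of approximate linear programming \cite{SS}. Averaging the translates of a solution of Bellman's inequality is familiar from Krylov's method \cite{Krylov}. The truncation in Lemma \ref{l3} resembles the typical subspace argument of \cite{Schumacher}. What makes their combination work here is that $\mathcal H$ is fixed before the actions are selected, and yet contains the smoothed value function of every possible selection.
\end{remark}

\section{POLICIES BASED ON THE LIKELIHOOD RATIOS}\label{s4}

In this section, we derive from any confirmation two others that use few controls.

\subsection{Exponentially Many Controls}

\begin{theorem}\label{t2}
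Let $0<\delta\le1/16$ and $|J|=t\ge1$. Let a confirmation against $J$ have length $T$ and levels $b_j$, where
$$\sum_{j\in J}b_j^{1/4}\le\delta^2/2 .$$
Then there is a nonrandomized confirmation against $J$ with at most $D(\delta)^t$ control values, length at most $(1+12\delta)T$, and levels $2b_j^{5/8}$.
\end{theorem}

\begin{proof}
Let $L_j=\frac34\ln(1/b_j)$. Where $f_1(y|x)>0$, define
$$\xi_j(x,y)=\min\Bigl\{2,\ \frac1{L_j}\ln\frac{f_1(y|x)}{f_j(y|x)}\Bigr\},$$
the value being $2$ if $f_j(y|x)=0$. For every $x$,
\begin{equation}\label{super}
\int_{\{f_1>0\}}e^{L_j\xi_j}f_j\,d\mu\le1,\qquad
\int_{\{f_1>0\}}e^{-L_j\xi_j/2}f_1\,d\mu\le1 .
\end{equation}
The first inequality is immediate. For the second, put $z=f_j/f_1$ and note that $e^{-L_j\xi_j/2}=\max\{\sqrt z,e^{-L_j}\}\le(1+z)/2$, since $e^{-L_j}\le1/2$.

Let an action be a pair $(x,I)$, where $x\in\mathcal X$ and $I\subset J$. It applies the control $x$ and adds $\xi_j(x,Y)$ to the coordinates $j\in I$ of a vector $R_n\in\mathbb R^J$, where $R_0=0$. The other coordinates do not change. Under $P_1$, the vector $S_n=R_n\bmod4$ is a controlled walk on $G$.

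Run the given confirmation, taking $I=\{j:R^j_{n-1}<1\}$ at step $n$. Consider the event that
$$\sup_{n\le\sigma}Z_n^j<e^{L_j}\quad\text{and}\quad Z_\sigma^j\le e^{-L_j}\qquad\text{for all }j\in J .$$
By Ville's inequality and (\ref{change}), its complement has $P_1$-probability at most $\sum_j(b_j^{3/4}+b_j^{1/4})\le\delta^2$.

On this event, fix $j$. The sequence $\ell_n=-L_j^{-1}\ln Z_n^j$ stays above $-1$ up to time $\sigma$, and first reaches $[1,\infty]$ at some time $n_j\le\sigma$. Before $n_j$ its increments are less than $2$, so $R_n^j=\ell_n$ for $n<n_j$. Next,
$$R^j_{n_j}=\min\{\ell_{n_j},\ \ell_{n_j-1}+2\}\in[1,3],$$
and $R^j$ does not change afterwards. Consequently, $P_1(S_\sigma\in B_0)\ge1-\delta^2$.

Now run the strategy provided by Theorem \ref{t1}. Declare ``pass'' if $R^j_{\sigma'}\ge5/6$ for all $j\in J$, and ``fail'' otherwise. If a response with $f_1(y|x)=0$ occurs, stop at once and declare ``fail''. This last case has $P_1$-probability zero.

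If $S_{\sigma'}\in B_{1/6}$, then $|R^j_{\sigma'}|\ge5/6$ for all $j$. By (\ref{super}), $\exp(-L_jR_n^j/2)$ is a $P_1$-supermartingale, so
$$P_1(R^j_{\sigma'}\le-5/6)\le e^{-5L_j/12}=b_j^{5/16}\le b_j^{1/4}.$$
Hence $P_1(\mathrm{fail})\le2\delta+\delta^2/2\le3\delta$.

Again by (\ref{super}), $\exp(L_jR_n^j)$, put equal to $0$ after a response with $f_1=0$, is a $P_j$-supermartingale. Hence $P_j(\mathrm{pass})\le e^{-5L_j/6}=b_j^{5/8}$. It remains to apply Lemma \ref{l1} and the inequality $(1+6\delta)(1+4\delta)\le1+12\delta$.
\end{proof}

\subsection{A Fixed Sequence of $k-1$ Controls}\label{s42}

For $0<\varepsilon\le1/4$, let $A=\ln(1/(2\varepsilon))$, $\rho=\frac12\min\{A,\sqrt A\}$, $p=\rho/A\le1/2$, and
$$\kappa=\kappa(\varepsilon)=\sup_{\zeta>1}\bigl\{\zeta^{-p}(1-e^{-\rho})-\zeta^{-1}\bigr\}.$$
Taking $\zeta$ large shows that $0<\kappa\le1$. As $\varepsilon\to0$, we have $p\to0$ and $\rho\to\infty$, so $\kappa(\varepsilon)\to1$.

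Given levels $b_j$, let us say that $j$ is \emph{eliminated} as soon as $Z_n^j\le b_j/6$. By Ville's inequality, the $P_j$-probability that this ever happens is at most $b_j/6$. Let $\sigma_t$ be the first time by which all but at most $t$ of the indices $2,\dots,k$ have been eliminated.

\begin{theorem}\label{t3}
Let a confirmation against $\{2,\dots,k\}$ have length $T$ and levels $b_j\le2\varepsilon$, and let $0\le t\le k-2$. Then there are a separating set of at most $k-1$ controls, and a nonrandom sequence of controls from this set, for which
$$E_1\sigma_t\le\frac T\kappa\Bigl(\ln\frac{k-1}{t+1}+\rho+4\Bigr).$$
\end{theorem}

\begin{proof}
Let $p_j=\rho/\ln(1/b_j)\le p$ and
$$h_j(x)=1-\int f_j(y|x)^{p_j}f_1(y|x)^{1-p_j}\,d\mu(y)\in[0,1].$$
Run the given confirmation, fix $j$ and $\zeta>1$, and let $\sigma'=\min\{\sigma,\inf\{n:Z_n^j>\zeta\}\}$. The variables $(Z^j_{n\wedge\sigma'})^{p_j}$ are bounded in $L^2(P_1)$. Summing their increments, we get
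$$1-E_1(Z^j_{\sigma'})^{p_j}=E_1\sum_{n=1}^{\sigma'}(Z^j_{n-1})^{p_j}h_j(X_n)\le\zeta^pE_1\sum_{n=1}^\sigma h_j(X_n).$$
Either $\sigma'=\sigma$ or $Z^j_{\sigma'}>\zeta$. So, by Jensen's inequality and (\ref{change}),
$$E_1(Z^j_{\sigma'})^{p_j}\le b_j^{p_j}+\zeta^{p_j-1}E_1Z^j_{\sigma'}\le e^{-\rho}+\zeta^{p-1}.$$
Therefore $E_1\sum_{n\le\sigma}h_j(X_n)\ge\kappa$. This means that the probability measure $w(\cdot)=T^{-1}\sum_nP_1(X_n\in\cdot\,,\ n\le\sigma)$ satisfies $\int h_j\,dw\ge\kappa/T$ for all $j\ge2$. By Carath\'eodory's theorem, some finitely supported probability measure does the same.

Let us call a finitely supported probability measure $w$ \emph{good} if for each $j\ge2$ there is $j'\ge2$, not distinguished from $j$ by any control in the support of $w$, with
$$b_{j'}\le b_j\quad\text{and}\quad\int h_{j'}\,dw\ge\kappa/T .$$
We have just seen that good measures exist. Take one with the fewest support points, and let its support divide $H_2,\dots,H_k$ into $r$ classes. In each class, choose $j$ with the smallest $b_j$, and take the corresponding $j'$. Maximize the smallest of these $r$ integrals of $h_{j'}$ over the probability measures on the support of $w$. In a matrix game where the opponent has $r$ pure strategies, there is an optimal strategy with at most $r$ support points. Such a maximizer is again good. By minimality, $w$ has at most $r$ support points.

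Since $\int h_{j'}\,dw>0$, the hypothesis $H_1$ forms a class of its own. By Remark \ref{r1}, the support of $w$ is contained in a separating set of at most $r+(k-r-1)=k-1$ points.

Now draw the controls independently from $w$. Then $Z^j_n=Z^{j'}_n$ almost surely, and Markov's inequality gives
$$P_1(Z_n^j>b_j/6)\le(6/b_{j'})^{p_{j'}}(1-\kappa/T)^n\le3e^{\rho-\kappa n/T}.$$
If $\sigma_t>n$, at least $t+1$ of the events on the left occur. Hence
$$P_1(\sigma_t>n)\le\min\Bigl\{1,\ \frac{3(k-1)}{t+1}e^{\rho-\kappa n/T}\Bigr\}.$$
Summing over $n\ge0$, we obtain
$$E_1\sigma_t\le1+\frac T\kappa\Bigl(\ln\frac{k-1}{t+1}+\rho+\ln3+1\Bigr).$$
This implies the stated bound, because $T\ge1\ge\kappa$. By Fubini's theorem, the bound holds for some fixed realization of the sequence of controls.
\end{proof}

\section{APPLICATION TO THE CONDITIONAL PROBLEMS}\label{s5}

In this section, we obtain the upper bounds. They hold for both Problem I and Problem II, and none of the prescribed levels is relaxed.

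\begin{theorem}\label{t4}
For any $\gamma>0$ there are $\eta>0$ and $C<\infty$, depending only on $\gamma$, such that
$$\Gamma(k,m)\le2+\gamma\qquad\text{whenever}\quad\sum_{i=1}^k\sqrt{a_i}\le\eta\quad\text{and}\quad m\ge C^k .$$
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1/16]$ with $2(1+2\delta)(1+12\delta)\le2+\gamma$, and let $\eta=\delta^2/3$. Take any procedure satisfying the constraints with $E_1\tau<\infty$, and run the confirmation (\ref{start}) twice. We get length at most $2(1+2\delta)E_1\tau$ and levels $b_j=(2a_j)^2$. Since $\sum_jb_j^{1/4}\le\sqrt2\,\eta\le\delta^2/2$, Theorem \ref{t2} applies.

The resulting confirmation has length at most $(2+\gamma)E_1\tau$. Its levels are
$$2(2a_j)^{5/4}=4a_j(2a_j)^{1/4}\le4\delta a_j\le a_j/4 .$$
By Remark \ref{r1}, its controls lie in a separating set of at most $D^{k-1}+k-1\le(2D)^k$ points, where $D=D(\delta)$. It remains to apply Lemma \ref{l2}.
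\end{proof}

With fewer controls, we first eliminate most of the alternatives by Theorem \ref{t3}, and then apply Theorem \ref{t2} to the remaining ones.

\begin{theorem}\label{t5}
For any $\varepsilon\in(0,1/4]$ there is $C(\varepsilon)<\infty$ such that, whenever $a\le\varepsilon$ and $m\ge k-1$,
$$\Gamma(k,m)\le\frac{1+2\varepsilon}{\kappa(\varepsilon)}(\Lambda+\ln\Lambda)+C(\varepsilon).$$
\end{theorem}

\begin{proof}
Take any procedure satisfying the constraints with $E_1\tau<\infty$. The confirmation (\ref{start}) has length $T\le(1+2\varepsilon)E_1\tau$ and levels $b_j=2a_j$, with $\sum_jb_j\le1/2$. Running it $40$ times gives length $40T$ and levels $b_j^{40}$.

Since $\sum_jb_j^{10}\le2^{-10}$, Theorem \ref{t2} applies with $\delta=1/16$. Let $D=D(1/16)$. For every non-empty $J\subset\{2,\dots,k\}$ we get a nonrandomized confirmation $\Pi_J$ against $J$. It has at most $D^{|J|}$ control values, length at most $70T$, and levels $2b_j^{25}\le a_j/3$.

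Let $d=k-1$. Let $t$ be the largest number in $\{1,\dots,d\}$ such that
$$d+(eDd/t)^t\le m,$$
and let $t=0$ if there is none. If $t=d$, then Lemma \ref{l2} and Remark \ref{r1}, applied to $\Pi_{\{2,\dots,k\}}$, give $N_m^*\le70T$, which suffices.

Suppose that $t<d$. Use the sequence of Theorem \ref{t3} until time $\sigma_t$. If $t=0$, stop. Otherwise, choose by a fixed rule a set $J$ of size $t$ containing all the indices not yet eliminated, and run $\Pi_J$.

Under $H_j$, this experiment stops only if $j$ is eliminated, or if $j\in J$ and $\Pi_J$ stops. Each of these events has probability at most $a_j/3$. The controls lie in a separating set of at most $d$ points if $t=0$, and of at most $d+\binom dtD^t\le m$ points otherwise. By Lemma \ref{l2},
\begin{equation}\label{two}
N_m^*\le\frac T\kappa(\ln y+\rho+4)+70T,\qquad\text{where }y=\frac d{t+1}\ge1 .
\end{equation}

By the choice of $t$, we have $m<d+(eDy)^{t+1}\le2(eDy)^{t+1}$. So $\ln(2m)\le(t+1)z$, where $z=\ln(4eDy)$. Consequently $e^\Lambda\ge y/z$, that is,
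$$\ln y\le\Lambda+\ln z .$$
Let $c_1=\ln(4eD)$. Since $\ln z\le z/2$ and $\Lambda\ge1$, the last inequality gives $z\le2(\Lambda+c_1)\le2(1+c_1)\Lambda$. Hence $\ln y\le\Lambda+\ln\Lambda+\ln(2+2c_1)$. Substituting this in (\ref{two}) completes the proof.
\end{proof}

\section{EXAMPLES AND DISCUSSION}\label{s6}

In this section, we show that the constant $2$ in Theorem \ref{t4} and the main term in Theorem \ref{t5} cannot be improved.

\subsection{A Family of Models}

Fix integers $T,M\ge2$. The controls are the words of length $0,\dots,T-1$ in the alphabet $\{1,\dots,M\}$. The words of length $1,\dots,T$ will be called \emph{nodes}. We write $|v|$ for the length of $v$, and $v_p$ for its $p$-th letter.

Let numbers $r_j(v)\in[0,1]$ be given for all $j\ge2$ and all nodes $v$. A response is either a letter or one of the symbols $*_2,\dots,*_k$. For a letter $y$, let
$$f_1(y|x)=1/M,\qquad f_j(y|x)=r_j(xy)/M,\quad j\ge2,$$
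where $xy$ is the word $x$ followed by $y$. Under $H_j$, the remaining probability goes to $*_j$. We require that
\begin{equation}\label{path}
\prod_{p=1}^Tr_j(v_1\dots v_p)\le\underline\alpha/2\qquad\text{for all }j\ge2\text{ and all }v\text{ with }|v|=T .
\end{equation}
The control space is then separating, because for some control $*_j$ is possible under $H_j$, and it is impossible under the other hypotheses.

A list of nodes, repetitions allowed, is \emph{unmatched} if $v_p\ne v'_p$ for any two of its members $v,v'$ with $|v|=p<|v'|$.

\begin{lemma}\label{l4}
Let (\ref{path}) hold, and let $n\ge1$ and $0<\gamma\le1$. Suppose that for every unmatched list of at most $n$ nodes there is $j$ such that the product of $r_j$ over the list is at least $\gamma$. Then
$$\Gamma(k,m)\ge\frac{n+1}T\Bigl(1-\frac a\gamma-\frac{nm}M\Bigr).$$
This bound is witnessed by a finite model in which all the probabilities $f_i(y|x)$ are positive.
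\end{lemma}

\begin{proof}
Let us always use as the control the word formed by the previous responses. Accept $H_j$ if $*_j$ appears, and accept $H_1$ after $T$ letters. By (\ref{path}), this procedure errs with probability at most $\underline\alpha/2$ under every hypothesis. Thus $N^*\le T$.

Now let a procedure satisfy the constraints, with controls in a set $\mathcal X_0$ of at most $m$ points. Under $P_1$, stage $i$ produces the node $V_i=X_iY_i$. Call this stage \emph{lucky} if $Y_i$ is the $|V_i|$-th letter of some word in $\mathcal X_0$. Given the past, this has probability at most $m/M$.

If $|V_i|=p<|V_l|$, then the $p$-th letter of $V_l$ is that of $X_l\in\mathcal X_0$. So if no stage is lucky, the list $V_1,\dots,V_\tau$ is unmatched. Let $A$ be the event that $\tau\le n$, no stage is lucky, and $H_1$ is accepted. Since $Z^j_\tau=\prod_{i\le\tau}r_j(V_i)$, we have $\sum_jZ^j_\tau\ge\gamma$ on $A$. By (\ref{change}), $\gamma P_1(A)\le a_2+\dots+a_k$. Hence
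$$P_1(\tau\le n)\le a_1+\frac{nm}M+P_1(A)\le\frac a\gamma+\frac{nm}M,$$
and the bound follows from $E_1\tau\ge(n+1)P_1(\tau>n)$.

Finally, replace each response, independently with probability $\underline\alpha/(2T)$, by a uniformly distributed response. All the probabilities become positive, and the control space remains separating. The first procedure still has $\tau\le T$ and errs with probability at most $\underline\alpha$. The lower bound persists, because any procedure for the new model is a randomized procedure for the old one.
\end{proof}

\subsection{Exponentially Many Controls Are Necessary}

\begin{theorem}\label{t6}
There is an absolute constant $C$ such that, for all $k\ge2$, $m\ge1$, and all levels with $a\le1/4$,
$$\Gamma(k,m)\ge(1-a)\Lambda-C\ln\Lambda .$$
\end{theorem}

\begin{proof}
We have $\Gamma\ge1$, and $(\Lambda-1)/\ln\Lambda$ is bounded when $\Lambda>1$ is bounded. So we may suppose that $\Lambda$ exceeds a large absolute constant. Let
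$$T=\lceil\Lambda\rceil,\qquad n=\lfloor(T-1)(\Lambda-5\ln\Lambda)\rfloor\le T^2,\qquad M=mT^3 .$$

Independently for every $j\ge2$ and every node $v$, mark $v$ for $j$ with probability $1/(T-|v|+1)$. Put $r_j(v)=0$ if $v$ is marked for $j$ and none of its proper prefixes is. Put $r_j(v)=1$ otherwise. All nodes of length $T$ are marked, so (\ref{path}) holds. For $|v|=p$, the probability that $r_j(v)=0$ is
$$\frac1{T-p+1}\prod_{q=1}^{p-1}\frac{T-q}{T-q+1}=\frac1T .$$

Fix $j$ and an unmatched list of at most $n$ nodes. No member of the list is a proper prefix of another. Therefore the following indicators are independent: for each distinct member, that it is not marked; and for each distinct non-empty proper prefix of a member, that it is marked. Every event $\{r_j(v)=1\}$, with $v$ in the list, is increasing in these indicators. By Harris's inequality \cite{Harris}, increasing events in independent variables are positively correlated. So all these events occur together with probability at least
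$$(1-1/T)^n\ge e^{-n/(T-1)}\ge\Lambda^5e^{-\Lambda}.$$

For large $\Lambda$ we have $e^\Lambda\le2k/\ln(2m)$, and hence $(k-1)e^{-\Lambda}\ge\frac14\ln(2m)$. The marks for different $j$ are independent. So the probability that no $j$ has $r_j=1$ on the whole list is at most
$$\exp\bigl\{-\tfrac14\Lambda^5\ln(2m)\bigr\}.$$
The number of lists of at most $n$ nodes is at most
$$M^{(T+1)n}=\exp\bigl\{O(\Lambda^3\ln\Lambda)\ln(2m)\bigr\},$$
with an absolute implied constant. For large $\Lambda$ the product of the last two bounds is less than $1$. Thus some marking satisfies the condition of Lemma \ref{l4} with $\gamma=1$, and
$$\Gamma(k,m)\ge\Bigl(1-\frac1T\Bigr)(\Lambda-5\ln\Lambda)\Bigl(1-a-\frac1T\Bigr)\ge(1-a)\Lambda-5\ln\Lambda-2 .$$
\end{proof}

\subsection{The Factor 2 Is Unavoidable}

\begin{theorem}\label{t7}
Let $T\ge2$ be an integer, let $k>T(T-1)$, and let all the levels in Problem I or II be equal to $\alpha$. Then, for every $m$,
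$$\liminf_{\alpha\to0}\Gamma(k,m)\ge2-1/T .$$
\end{theorem}

\begin{proof}
Fix $M\ge2$. Label $T(T-1)$ of the alternatives by the triples $j=(p,q,\pm)$, where $1\le p<q\le T$. For these, let $r_j(v)=(\alpha/2)^{w_j(v)/(2M)}$, where
$$w_{(p,q,\pm)}(v)=\begin{cases}M\pm v_p,&|v|=p,\\ M\mp v_p,&|v|=q,\\ 0,&\text{otherwise}.\end{cases}$$
For the other alternatives, let $r_j\equiv0$. The sum of $w_j$ over the prefixes of a word of length $T$ is $2M$, so (\ref{path}) holds.

Take an unmatched list of at most $n=2T-2$ nodes. There are lengths $p<q$ such that at most two members have length $p$ or $q$. Indeed, otherwise the two least frequent lengths would occur at least three times together, and every other length at least twice, which gives at least $2T-1$ members.

Let $w^+$ and $w^-$ be the sums of $w_{(p,q,+)}$ and $w_{(p,q,-)}$ over the list. If fewer than two members have length $p$ or $q$, then $w^++w^-\le2M$. If there are two such members $v,v'$, then $w^++w^-=4M$. In this case $|w^+-w^-|$ is $2(v_p+v'_p)$ if their lengths are equal, and $2|v_p-v'_p|$ if not. Both numbers are positive, the second because the list is unmatched. So $\min\{w^+,w^-\}\le2M-1$ in all cases.

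Thus Lemma \ref{l4} applies with $\gamma=(\alpha/2)^{1-1/(2M)}$. Since $a\le2k\alpha$,
$$\Gamma(k,m)\ge\frac{2T-1}T\Bigl(1-4k(\alpha/2)^{1/(2M)}-\frac{2Tm}M\Bigr).$$
Let $\alpha\to0$, and then $M\to\infty$.
\end{proof}

In particular, already for three hypotheses, no fixed number of controls guarantees a factor below $3/2$ at all error levels.

\subsection{Summary and Some Remarks}

Theorems \ref{t5} and \ref{t6}, together with $\Gamma\ge1$ and $\kappa(\varepsilon)\to1$, give the first two parts of the following corollary. Theorems \ref{t4} and \ref{t7} give the third.

\begin{corollary}
In each of Problems I and II:
\begin{enumerate}
\item There are absolute constants $0<c<C$ such that $c\Lambda\le\Gamma(k,m)\le C\Lambda$ whenever $m\ge k-1$ and $a\le1/4$.
\item $\Gamma(k,m)/\Lambda\to1$ as $\Lambda\to\infty$ and $a\to0$, with $m\ge k-1$.
\item If all the levels are equal to $\alpha$, then
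$$\sup_k\ \lim_{m\to\infty}\ \limsup_{\alpha\to0}\ \Gamma(k,m)=2 .$$
\end{enumerate}
\end{corollary}

\begin{remark}
The control policies of \cite{Novikov} are nonrandomized. All our results remain true for that class. Indeed, the upper bounds are obtained with nonrandomized truncated procedures, and so is the inequality $N^*\le T$ in Lemma \ref{l4}. The examples are finite models with positive probabilities, so they also meet the measurability and absolute continuity conditions of \cite{Novikov}.
\end{remark}

\begin{remark}
The worst models depend on $m$ and on the levels. So there is no conflict with the asymptotic theory for a fixed model.
\end{remark}

\begin{remark}
We have only treated the average sample number under one hypothesis. Our upper bounds do not cover its weighted sums or the Bayes risk, which are also considered in \cite{Novikov}, nor levels with $a>1/4$. For a fixed $k\ge3$, the iterated limit in the third part of the corollary lies between $2-O(k^{-1/2})$ and $2$. We have not determined its exact value.
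\end{remark}

\end{document}
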